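# Submodular Aggregation of Classification Losses: Learning VC Classes Independently of the List Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

In ordered weighted pairwise classification (Usunier et al., 2009), the loss of an example aggregates a list of classification losses with an operator that lies between the mean and the max. We ask for which operators learning is possible with a sample size that does not depend on the length of the list. We prove that this holds for every monotone submodular aggregation of 0/1 losses with values in $[0,1]$. For any class of VC dimension $d$ and any distribution, a majority vote learned from $m$ examples has excess risk $O(\sqrt{d/m}\,\ln m)$. For ordered weighted averages with non-increasing weights, we obtain the optimal rate $O(\sqrt{d/m})$. This rate carries over to ranking, because randomized QuickSort turns any pairwise classifier into a ranking without increasing its expected ordered weighted error. Two lower bounds delimit these results: convexity of the operator is not sufficient, and learners that return a scoring function cannot in general avoid a dependence on the list length. Our learners are improper, and we make no claim of computational efficiency.

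## 1. Introduction

We consider learning problems in which one example gives rise to many classification decisions. In document retrieval, a query produces one decision for each pair of a relevant and an irrelevant document. In structured prediction there is one decision per output coordinate, and in robust classification one per perturbation of the input. An aggregation operator turns the list of mistakes into a single loss.

Usunier et al. (2009) argued that the weakness of pairwise ranking lies in the choice of this operator. They replaced the mean and the max by convex Ordered Weighted Averages (OWA), which can concentrate the loss on the top of the list. They also proved an error bound in which neither the weights nor the list length $n$ appear. That bound requires a margin and a finite $L_\infty$ cover of the class. It leaves open whether a richer operator makes learning statistically harder than the underlying classification problem.

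For a class of VC dimension $d$, three kinds of answers are available. The first counts the labelings of all points in the sample. It applies to any operator, but replaces $d$ by $d\ln n$ (Sabato & Tishby, 2012; Attias et al., 2022). The second treats Lipschitz functions of the mean (Raman et al., 2023), and degrades as the operator approaches the max. The third concerns the max itself. There, proper learners can fail, but majority votes succeed independently of $n$ (Montasser et al., 2019), with a sample size linear in $d$ (Montasser, 2026; Hanneke & Shaeiri, 2026).

We show that the mean and the max are two instances of one theorem. Every VC class is agnostically learnable under every bounded monotone submodular aggregation, with $\tilde O(d/\varepsilon^2)$ examples and no dependence on $n$. The operator may change from one example to the next, provided that it is revealed with each training example. The learner starts from a bagged ensemble and repeatedly conditions it on the behavior of one of its members, at points chosen by the greedy algorithm for submodular functions.

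Section 2 gives the definitions, and section 3 proves the main theorem. Section 4 removes the logarithmic factor for convex OWA operators, and section 5 transfers the bounds to ranking. Section 6 contains the lower bounds. Earlier work is discussed in section 7.

## 2. Framework

### 2.1. Notations and Definitions

The indicator function is $\mathrm I$, and $[t]_+=\max(t,0)$. The letter $C$ denotes absolute constants that may change from line to line. We ignore questions of measurability, which do not arise for discrete distributions.

Let $\mathcal H\subset\{\pm1\}^{\mathcal X}$ have VC dimension $d\ge1$. A *point* is a pair $u=(x,s)\in\mathcal X\times\{\pm1\}$, and $c_g(u)=\mathrm I(g(x)\ne s)$ indicates a mistake of the classifier $g$. We also use a dummy point $\bot$, with $c_g(\bot)=0$ for all $g$. The class $\{c_h:h\in\mathcal H\}$ has VC dimension $d$.

For a finitely supported distribution $Q$ on $\mathcal H$, let $Q(u)=\mathbb E_{h\sim Q}\,c_h(u)$, and let $\mathrm{maj}(Q)$ be the majority vote. This vote errs on $u$ only if $Q(u)\ge1/2$.

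**Definition 1** *An example $z$ consists of a finite sequence of points $u_1,\dots,u_n$ and a function $F:2^{\{1..n\}}\to[0,1]$ with $F(\emptyset)=0$. The loss of $g$ is*
$$\ell(g,z)=F(\{j:c_g(u_j)=1\}).$$
*For a distribution $\mu$ on examples, the risk is $R(g)=\mathbb E_{z\sim\mu}\,\ell(g,z)$.*

Both $n$ and $F$ may vary with the example, and $n$ need not be bounded. The learner receives $m$ i.i.d. examples and returns a function on $\mathcal X$.

### 2.2. Aggregation operators

The function $F$ is *monotone* if $F(S)\le F(S')$ whenever $S\subset S'$. It is *submodular* if $F(S\cup S')+F(S\cap S')\le F(S)+F(S')$ for all $S,S'$. It aggregates a vector $\mathbf t\in[0,1]^n$ through the Choquet integral
$$\hat F(\mathbf t)=\int_0^1F(\{j:t_j\ge\theta\})\,d\theta ,$$
which is convex exactly when $F$ is submodular (Lovász, 1983).

The OWA operator with weights $\alpha_1\ge\dots\ge\alpha_n\ge0$, of sum one, corresponds to $F(S)=\Phi(|S|)$ with $\Phi(r)=\alpha_1+\dots+\alpha_r$. Other monotone submodular examples are coverage functions and normalized matroid ranks. The family is closed under nonnegative combinations, and under composition with non-decreasing concave functions.

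Sort the coordinates of $\mathbf t$ in decreasing order, breaking ties by index. The *greedy vector* $\mathbf w$ of $\mathbf t$ assigns to each coordinate the increase of $F$ when it is added to the coordinates preceding it.

**Proposition 1 (Edmonds, 1970)** *Let $F$ be monotone and submodular, and let $\mathbf w$ be the greedy vector of $\mathbf t$. Then:*

1. *$w_j\ge0$ and $\sum_jw_j\le1$.*
2. *$\langle\mathbf w,\mathbf t'\rangle\le\hat F(\mathbf t')$ for all $\mathbf t'\in[0,1]^n$. In particular, $\sum_{j\in S}w_j\le F(S)$.*
3. *Equality holds if $\mathbf t'$ is obtained by applying one non-decreasing function to every coordinate of $\mathbf t$.*

### 2.3. Statistical tools

We use four standard facts. Throughout, the $\sigma_i$ are independent uniform signs.

- **(F1)** On $M$ points, the functions $c_h$ have at most $(M+1)^d$ patterns, and at most $(eM/d)^d$ if $M\ge d$ (Sauer's lemma).
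- **(F2)** For a finite $V\subset[0,1]^M$, we have $\mathbb E\max_{v\in V}\sum_i\sigma_iv_i\le\sqrt{2M\ln|V|}$. For any $M$ points, $\mathbb E\sup_h\sum_i\sigma_ic_h(u_i)\le C\sqrt{dM}$ (see Boucheron et al., 2005).
- **(F3)** For any finite sequence of points, there is a rule that predicts each $c_h(u_i)$ from the values of $c_h$ at the other positions, and that is wrong for at most $d$ indices $i$, for every $h\in\mathcal H$ (Haussler et al., 1994).
- **(F4)** Suppose that a family of events has at most $\Pi$ patterns on any $2N$ outcomes, and that $N\rho\ge8$. The probability that $N$ i.i.d. outcomes all miss some event of the family of probability at least $\rho$ is at most $2\Pi\,2^{-\rho N/2}$ (Blumer et al., 1989).

The next lemma expresses the stability of bagging. We apply it when $h_\sigma$ is trained on the examples with $\sigma_i=1$.

**Lemma 2** *For any map $\sigma\mapsto h_\sigma\in\mathcal H$ and any functions $T_i:\mathcal H\to[0,1]$ that do not depend on $\sigma$,*
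$$\sum_i\Big(\mathbb E[T_i(h_\sigma)\mid\sigma_i=-1]-\mathbb E[T_i(h_\sigma)\mid\sigma_i=1]\Big)\le2\,\mathbb E\sup_{h\in\mathcal H}\sum_i\sigma_iT_i(h).$$

**Proof** The left side equals $2\,\mathbb E\sum_i(-\sigma_i)T_i(h_\sigma)$, and $-\sigma$ has the same law as $\sigma$. □

## 3. Submodular Classification

**Theorem 3** *Let $\mathcal H$ have VC dimension $d$, and let $m\ge2$ and $\delta\in(0,1/2)$. There is a learner with the following property. For every distribution on examples whose functions $F$ are monotone and submodular, it returns a majority vote $g$ over $\mathcal H$ such that, with probability at least $1-\delta$,*
$$R(g)\le\inf_{h\in\mathcal H}R(h)+C\left(\sqrt{\frac dm}\,\ln m+\sqrt{\frac{\ln(1/\delta)}m}\right).$$

The difficulty is to obtain the coefficient one in front of the best risk. A vote removes the mistakes that are peculiar to a few voters, but it can double the loss where the voters are evenly divided. The algorithm therefore makes the voters agree at the points that matter for $F$, while revealing little about the training set.

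### 3.1. The algorithm

Fix a map ERM that sends each finite multiset of examples to a member of $\mathcal H$ with minimal total loss on it. For an example $z$ and a distribution $Q$, let $\mathbf t(Q,z)=(Q(u_j))_{j\le n}$, and let $\mathbf w(Q,z)$ be its greedy vector. A *$Q$-probe* of $z$ is a random point, equal to $u_j$ with probability $w_j(Q,z)$ and to $\bot$ with the remaining probability.

Given $N\ge4$ examples, put $J=\lceil\log_4N\rceil$, $b=\lfloor N/(2J)\rfloor\ge1$ and $a=N-Jb\ge N/2$.

1. Split the examples at random into a main part of size $a$ and blocks $W_1,\dots,W_J$ of size $b$.
2. Let $Q_0$ be the law of ERM applied to a uniformly random subset of the main part. Draw $\hat h\sim Q_0$.
3. For $j=0,\dots,J-1$, draw a $Q_j$-probe of every example of $W_{j+1}$. Let $Q_{j+1}$ be $Q_j$ conditioned on agreeing with $\hat h$ at these probes.
4. Draw $j\in\{0..J-1\}$ with probability $2^j/(2^J-1)$, and return $\mathrm{maj}(Q_j)$.

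The probes depend on $\hat h$ only through its earlier answers. Hence, given the split and the probes and answers of the first $j$ rounds, the law of $\hat h$ is $Q_j$.

### 3.2. Error bound

**Proposition 4** *Fix $N+1$ examples with monotone submodular functions. Choose one of them, $z$, uniformly at random, and let $g$ be the output of the algorithm on the others. Then, for every $h\in\mathcal H$,*
$$\mathbb E\,\ell(g,z)\le\mathbb E\,\ell(h,z)+C\sqrt{d/N}\,\ln N .$$

**Proof** We may assume $d\le N$. Let $F$ be the function of $z$, and put $\mathbf t^j=\mathbf t(Q_j,z)$ and $\mathbf w^j=\mathbf w(Q_j,z)$. With $\psi(t)=[2t-1]_+$ applied coordinatewise, define
$$\Psi_j=\mathbb E\,\hat F(\psi(\mathbf t^j))\in[0,1],\qquad R_j=\mathbb E\,\ell(\mathrm{maj}(Q_j),z).$$

*Step 1: the loss of a vote.* We have $\mathrm I(t\ge1/2)\le2t-\psi(t)$ on $[0,1]$. By the monotonicity of $F$ and two uses of point 3 of proposition 1,
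$$R_j\le\mathbb E\langle\mathbf w^j,\mathrm I(\mathbf t^j\ge1/2)\rangle\le2\,\mathbb E\langle\mathbf w^j,\mathbf t^j\rangle-\Psi_j.\tag{1}$$

*Step 2: the effect of one round.* Given the split and $z$, the sequence $\mathbf t^j$ is a martingale. Moreover $t=\psi(t)+\min(t,1-t)$. Point 2 of proposition 1 then gives
$$\mathbb E\langle\mathbf w^j,\mathbf t^j\rangle=\mathbb E\langle\mathbf w^j,\mathbf t^{j+1}\rangle\le\Psi_{j+1}+\mathbb E\langle\mathbf w^j,\min(\mathbf t^{j+1},1-\mathbf t^{j+1})\rangle.\tag{2}$$

To bound the last term, draw a $Q_j$-probe $u$ of $z$ as well. The term equals $\mathbb E\min(Q_{j+1}(u),1-Q_{j+1}(u))$.

Condition on the main part, the first $j$ rounds, the collection of the $b+1$ examples of $W_{j+1}\cup\{z\}$, and the probe of each of them. The identity of $z$ among these examples is still uniform, and $\hat h\sim Q_j$ is independent of it. The term is therefore the Bayes error for predicting $c_{\hat h}$ at a uniformly chosen probe from its values at the $b$ other probes. By (F3), it is at most $d/(b+1)$.

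Together with (1) and (2), this gives
$$R_j\le2\Psi_{j+1}-\Psi_j+\frac{2d}{b+1}.$$
After multiplication by $2^j$, the terms in $\Psi$ telescope, and we obtain
$$\mathbb E\,\ell(g,z)\le\Psi_J+\frac1{2^J-1}+\frac{2d}{b+1}.\tag{3}$$

*Step 3: the final potential.* Condition on the blocks. Call the remaining examples $z_0,\dots,z_a$, so that $z=z_i$ for a uniform index $i$. Let $h_\sigma=\mathrm{ERM}(\{z_l:\sigma_l=1\})$. When $z=z_i$, the initial distribution $Q_0$ is the law $Q^{(i)}$ of $h_\sigma$ given $\sigma_i=-1$.

For each $i$, we define a randomized test $T_i(h')\in\{0,1\}$ of an arbitrary $h'\in\mathcal H$. Run the $J$ rounds from $Q^{(i)}$, with $h'$ in place of $\hat h$. If a conditioning event has probability zero, return 0. Otherwise, draw a $Q_J$-probe $u$ of $z_i$ and return $c_{h'}(u)$. This test has two properties.

- For every fixed $h'$, we have $\mathbb E\,T_i(h')\le\ell(h',z_i)$. This follows from point 2 of proposition 1, whichever greedy vector is used for the last probe.
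- If $h'\sim Q^{(i)}$, its conditional law after the $J$ rounds is $Q_J$. So $\mathbb E\,T_i(h')=\mathbb E\langle\mathbf w^J,\mathbf t^J\rangle\ge\mathbb E\,\hat F(\psi(\mathbf t^J))$, where the expectations are taken given $z=z_i$.

Fix the random numbers used to draw the probes, which are independent of $\sigma$. Run all $a+1$ tests in parallel on the same $h'$. They query $c_{h'}$ in $J+1$ rounds. Each round involves at most $N(N+1)$ points, and these are determined by the answers of the earlier rounds. By (F1), the vector $(T_i(h'))_i$ takes at most $(N+1)^{2d(J+1)}$ values as $h'$ ranges over $\mathcal H$.

We apply lemma 2 and (F2), and then average over the random numbers. By the two properties,
$$\mathbb E\big[\hat F(\psi(\mathbf t^J))\mid\text{blocks}\big]\le\frac1{a+1}\sum_i\mathbb E[\ell(h_\sigma,z_i)\mid\sigma_i=1]+4\sqrt{\frac{d(J+1)\ln(N+1)}{a+1}} .$$
By the definition of ERM, the first term on the right is
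$$\frac2{a+1}\,\mathbb E\sum_{i:\sigma_i=1}\ell(h_\sigma,z_i)\le\frac2{a+1}\,\mathbb E\sum_{i:\sigma_i=1}\ell(h,z_i)=\frac1{a+1}\sum_i\ell(h,z_i).$$
Averaging over the blocks gives $\Psi_J\le\mathbb E\,\ell(h,z)+C\sqrt{d/N}\ln N$. The other two terms of (3) are at most $2/\sqrt N$ and $4dJ/N$. □

**Proof of theorem 3** We may assume that $m$ exceeds a constant. Fix $h^*\in\mathcal H$ with risk within $m^{-1/2}$ of the infimum, and let $m'=\lfloor m/2\rfloor$. We use the martingale conversion of Aden-Ali et al. (2023); see also Dughmi et al. (2025).

For $m'/2\le N<m'$, let $G_N$ be the law of the output of the algorithm on $z_1,\dots,z_N$. It is a symmetric function of these examples. Losses and risks of such laws are defined by averaging. Put
$$X_N=\ell(G_N,z_{N+1})-\ell(h^*,z_{N+1}).$$

Given $z_1,\dots,z_N$, the mean of $X_N$ is $R(G_N)-R(h^*)$. By Azuma's inequality, with probability at least $1-\delta/4$,
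$$\sum_N\big(R(G_N)-R(h^*)\big)\le\sum_NX_N+C\sqrt{m\ln(1/\delta)}.$$

Now let $\mathcal A_N$ be the $\sigma$-field generated by the multiset $\{z_1,\dots,z_N\}$ and by $z_{N+1},\dots,z_{m'}$. These $\sigma$-fields decrease with $N$, and $X_N$ is $\mathcal A_N$-measurable. Proposition 4 gives $\mathbb E[X_N\mid\mathcal A_{N+1}]\le C\sqrt{d/m}\ln m$. Applying Azuma's inequality in reverse order, with probability at least $1-\delta/4$,
$$\sum_NX_N\le C\sqrt{dm}\,\ln m+C\sqrt{m\ln(1/\delta)}.$$
So the uniform mixture $G$ of the $G_N$ satisfies the bound of the theorem.

It remains to extract a single vote. By Markov's inequality, a draw from $G$ has risk above $R(G)+m^{-1/2}$ with probability at most $1/(1+m^{-1/2})$. Among $\lceil2\sqrt m\ln(4/\delta)\rceil$ draws, at least one does not, with probability at least $1-\delta/4$. We return the draw with the smallest loss on the unused half of the sample. Hoeffding's inequality and a union bound over the draws complete the proof. □

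The proof uses the binary labels only through the fact that a vote errs only when at least half of the voters do. It therefore also holds for multiclass decisions, with plurality votes and with $d$ the VC dimension of $\{c_h\}$.

## 4. Optimal error bound for ordered weights

**Definition 2** *A count function has the form $S\mapsto\Phi(|S\cap B|)$, where $B\subset\{1..n\}$, the function $\Phi:\{0..|B|\}\to[0,1]$ is non-decreasing, $\Phi(0)=0$, and $\Phi(r)/r$ is non-increasing for $r\ge1$.*

Every convex OWA operator defines a count function. More generally, so does every symmetric norm that gives the value one to the all-ones vector.

**Theorem 5** *Let $\mathcal H$ have VC dimension $d$, and let $\delta\in(0,1/2)$. Suppose that each $F$ is given as a convex combination of count functions. There is a learner that, for every such distribution, returns a classifier $g$ satisfying, with probability at least $1-\delta$,*
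$$R(g)\le\inf_{h\in\mathcal H}R(h)+C\sqrt{\frac{d+\ln(1/\delta)}m}.$$

This rate is optimal for every vector of OWA weights. Indeed, lists made of $n$ copies of one point reproduce binary classification, for which it is the minimax rate (Anthony & Bartlett, 1999).

The proof builds, at each accuracy, a small family of classifiers, one of which rarely fails where the comparator succeeds. It then selects a classifier by chaining.

**Reduction to thresholds** For each example, draw one count function $(B,\Phi)$ from the combination. Then draw an integer $k\in\{0..|B|\}$ such that $\mathbb P(k<r)=\Phi(r)$ for all $r\le|B|$. We identify $B$ with its sequence of points and call $(B,k)$ a *bag*. If $r_g$ is the number of mistakes of $g$ in $B$, then $R(g)=\mathbb P(r_g>k)$.

Fix a comparator $h^*\in\mathcal H$ and write $r^*=r_{h^*}$. A bag is *good* if $r^*\le k$. The constructions below do not depend on $h^*$. Put $D=d+\ln(1/\delta)$. In the next three lemmas, $\eta\le\eta_0$ for a sufficiently small absolute constant $\eta_0$, and
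$$L=\ln(1/\eta),\qquad N=\lceil D\eta^{-3/2}\rceil .$$

**Lemma 6** *For any nonempty $\mathcal H'\subset\mathcal H$, one can build from $N$ bags at most $e^{CDL^2}$ majority votes over $\mathcal H'$ with the following property. If $h^*\in\mathcal H'$, then with probability at least $1-\delta\eta$, one of these votes $\varphi$ satisfies $\mathbb P(r^*\le k,\ r_\varphi>4k)\le4\eta$.*

**Proof** To each multiset of bags, assign a member of $\mathcal H'$ that makes at most $k$ mistakes on each of its bags $(B,k)$. If there is none, assign an arbitrary member. For a multiset $K$, let $Q_K$ be the law of the classifier assigned to a random sub-multiset, obtained by keeping each bag with probability $1/2$. Define
$$\gamma(Q;B,k)=\min\Big\{\gamma\ge0:\sum_{u\in B}[Q(u)-\gamma]_+\le k\Big\}\in[0,1].$$
This quantity is convex in $Q$. If it is at most $1/4$, then $\mathrm{maj}(Q)$ makes at most $4k$ mistakes in $B$.

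Take $s+1$ good bags $(B_i,k_i)$, and let $h_\sigma$ be assigned to those with $\sigma_i=1$. Let $Q^{\pm i}$ be the law of $h_\sigma$ given $\sigma_i=\pm1$. Since $h^*\in\mathcal H'$, we have $\sum_{u\in B_i}Q^{+i}(u)\le k_i$. Therefore
$$\gamma(Q^{-i};B_i,k_i)\le\max_{u\in B_i\cup\{\bot\}}\big(Q^{-i}(u)-Q^{+i}(u)\big).$$
Apply lemma 2 with $T_i(h)=c_h(u_i)$, where $u_i$ attains this maximum. By (F2), the average of the left side over $i$ is at most $C\sqrt{d/s}$. This is at most $1/8$ when $s$ is a suitable constant multiple of $d$.

By exchangeability, $\mathbb E\,\gamma(Q_K;B,k)\le1/8$ whenever $(B,k)$ and the $s$ members of $K$ are i.i.d. good bags. The minimax theorem then gives a distribution over multisets $K$ of $s$ sample bags such that $\mathbb E_K\,\gamma(Q_K;B,k)\le1/8$ for every good bag of the sample.

Draw $T=\lceil32L\rceil$ multisets from this distribution and average their $Q_K$. By convexity and Hoeffding's inequality, each good sample bag has $\gamma>1/4$ with probability at most $\eta$. So for some choice of the $T$ multisets, the event $\{r^*\le k,\ r_\varphi>4k\}$ holds for at most $\eta N$ sample bags, where $\varphi$ is the resulting vote.

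Our family consists of the votes given by all choices of $T$ multisets of $s$ sample indices. Its size is at most $(e(N+s)/s)^{sT}\le e^{CDL^2}$, where we used $d\ln(D/d)\le D$.

Each choice depends on at most $sT\le N/2$ bags. If the event has probability above $4\eta$ for its vote, Chernoff's bound shows that it holds for at most $\eta N$ of the other bags with probability at most $e^{-\eta N/4}$. A union bound concludes, since $\exp(CDL^2-D\eta^{-1/2}/4)\le\delta\eta$ for $\eta\le\eta_0$. □

**Lemma 7** *Fix a rule that selects in each bag a subsequence $A$ of at most $8k$ points. From $N$ bags, one can partition $\mathcal H$ into at most $e^{CDL}$ cells so that, with probability at least $1-\delta\eta$, every $h$ in the cell of $h^*$ satisfies*
$$\mathbb P(h\text{ and }h^*\text{ disagree on more than }\eta k\text{ points of }A)\le\eta .$$

**Proof** Draw $q=\lceil8/\eta\rceil$ independent uniform points from each nonempty $A$. Partition $\mathcal H$ according to the values at all the drawn points. The number of cells is bounded by (F1).

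If there are more than $\eta k$ disagreements in $A$, the draw hits one with probability at least $1/2$. The events "$h$ and $h^*$ disagree on a point drawn from the bag" have at most $(2eNq/d)^d\le e^{CDL}$ patterns on $2N$ bags. Apply (F4) with $\rho=\eta/2$. □

**Lemma 8** *From $4N$ bags, one can build at most $e^{CDL^2}$ classifiers such that, with probability at least $1-4\delta\eta$, one of them satisfies $\mathbb P(r^*\le k<r_g)\le23\eta$.*

**Proof** We use a fresh sample at each of four stages, and enumerate all possible choices.

1. Choose a vote $\varphi_0$ from lemma 6 applied to $\mathcal H$. In each bag, let $A_0$ consist of its mistakes if there are at most $4k$, and let $A_0$ be empty otherwise.
2. Choose a cell $\mathcal H'$ from lemma 7 applied to $A_0$.
3. Choose a vote $\varphi_1=\mathrm{maj}(Q)$ from lemma 6 applied to $\mathcal H'$. Let $A_1$ consist of the points where $\varphi_0$ or $\varphi_1$ errs if there are at most $8k$, and let $A_1$ be empty otherwise.
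4. Choose a cell from lemma 7 applied to $A_1$, and let $h$ be a fixed member of it.

The resulting classifier $g$ is the majority of $\varphi_0$, $\varphi_1$ and $h$. We analyze the choice that takes the votes guaranteed by lemma 6 and the cells of $h^*$.

Call a voter of $Q$ *exceptional* for a bag if it disagrees with $h^*$ on more than $\eta k$ points of $A_0$. By Markov's inequality, the exceptional voters have weight above $1/4$ with probability at most $4\eta$. Hence, outside an event of probability $13\eta$, a good bag has three properties:

- both $\varphi_0$ and $\varphi_1$ make at most $4k$ mistakes;
- $h$ and $h^*$ disagree on at most $\eta k$ points of $A_1$;
- the exceptional voters have weight at most $1/4$.

In such a bag, consider a point where $g$ errs and $h^*$ does not. If $h$ errs there, so does $\varphi_0$ or $\varphi_1$, and the point lies in $A_1$. There are at most $\eta k$ such points. Otherwise both $\varphi_0$ and $\varphi_1$ err. The point then lies in $A_0$, and non-exceptional voters of weight at least $1/4$ disagree with $h^*$ on it. There are at most $4\eta k$ such points. Thus $r_g\le r^*+5\eta k$.

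If also $r_g\ge k+1$, then $r^*\ge1$ and $r^*\le k<r'$, where $r'=\min(|B|,\lfloor r^*/(1-5\eta)\rfloor)$. Given $(B,\Phi)$, this last event has probability
$$\Phi(r')-\Phi(r^*)\le r'/r^*-1\le10\eta .\qquad\square$$

**Proof of theorem 5** Let $\varepsilon=\sqrt{D/m}$. We may assume that $\varepsilon$ is below a small constant. Take $h^*$ with risk within $\varepsilon$ of the infimum. Let $\eta_j=2^{-j}\eta_0$ for $0\le j\le J$, where $J$ is the last index with $\eta_J\ge\varepsilon$.

Apply lemma 8 at each accuracy $\eta_j$ to obtain families $\mathcal G_j$, with $\ln|\mathcal G_j|\le CD(j+1)^2$. This uses at most $CD\varepsilon^{-3/2}\le m/2$ bags, and fails with probability at most $8\eta_0\delta\le\delta/3$. We condition on these bags, and write $\hat{\mathbb E}$ for the mean over the remaining $m'\ge m/2$.

A *chain* is a sequence $(g_0,\dots,g_\tau)$ with $\tau\le J$ and $g_j\in\mathcal G_j$. Put $\ell_j=\mathrm I(r_{g_j}>k)$, $\ell_{-1}=0$ and $X_j=\ell_j-\ell_{j-1}$. Let $\lambda_j=\varepsilon/(2\sqrt{\eta_j})\le1/2$. The learner returns the last member of a chain that minimizes
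$$U=\hat{\mathbb E}\Big[\ell_\tau+\sum_{j\le\tau}\lambda_j|X_j|\Big].$$

*Every chain satisfies $R(g_\tau)\le U+C\varepsilon$.* For $|x|\le1/2$, we have $e^{-x-x^2}\le1-x$. Hence $\mathbb E\exp(-\lambda_jX_j-\lambda_j^2|X_j|)\le\exp(-\lambda_j\mathbb EX_j)$. Apply Markov's inequality, and a union bound over $j$ and over the pairs $(g_{j-1},g_j)$. With probability at least $1-\delta/3$, all of them satisfy
$$\mathbb EX_j\le\hat{\mathbb E}X_j+\lambda_j\hat{\mathbb E}|X_j|+\frac{CD(j+1)^2}{\lambda_jm'} .$$
The last terms sum to at most $C\varepsilon\sum_j(j+1)^2\sqrt{\eta_j}\le C\varepsilon$. Summing over $j\le\tau$ proves the claim.

*Some chain satisfies $U\le R(h^*)+C\varepsilon$.* Take the classifiers $g_j$ guaranteed by lemma 8. With $\ell^*=\mathrm I(r^*>k)$, set
$$a_j=\mathbb E[\ell_j-\ell^*]_+\le23\eta_j,\qquad b_j=\mathbb E[\ell^*-\ell_j]_+ .$$
Let $\tau$ be the first index with $b_\tau\ge2a_\tau$, or $J$ if there is none. Then $\mathbb E|X_j|\le C\eta_j$ for $j<\tau$, and $\mathbb E|X_\tau|\le C\eta_\tau+b_\tau$. For $j=0$, these bounds hold because $\eta_0$ is a constant. It follows that
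$$\mathbb EU\le R(h^*)+a_\tau-b_\tau/2+C\sum_j\lambda_j\eta_j\le R(h^*)+C\varepsilon ,$$
because either $a_\tau\le b_\tau/2$, or $\tau=J$ and $a_\tau\le46\varepsilon$. For this fixed chain, $U$ is a mean of i.i.d. variables in $[0,3]$. Hoeffding's inequality gives $U\le\mathbb EU+C\varepsilon$ with probability at least $1-\delta/3$. The two claims prove the theorem. □

## 5. Application to learning to rank

A query provides a list of feature vectors, split into nonempty sets $\mathbf y$ and $\bar{\mathbf y}$ of relevant and irrelevant elements. Applying a pairwise classifier once to each pair, taken in index order, defines a tournament on the list. We write $v\to y$ when $v$ is preferred to $y$. The error of Usunier et al. (2009) extends to tournaments as
$$\mathrm{err}=\frac1{|\mathbf y|}\sum_{y\in\mathbf y}\Phi(|S_y|),\qquad S_y=\{v\in\bar{\mathbf y}:v\to y\},\tag{4}$$
where $\Phi$ is the concave function defined by the OWA weights.

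The tournament of a majority vote may have cycles, so it must still be turned into a ranking. We use randomized QuickSort. It picks a uniform pivot, places the elements preferred to the pivot before it and the others after it, and recurses on both sides.

**Theorem 9** *For every tournament, every partition $(\mathbf y,\bar{\mathbf y})$ of its elements and every concave $\Phi$, the expected error (4) of the output of QuickSort is at most the error (4) of the tournament.*

QuickSort uses neither the labels nor the weights. The case of a linear $\Phi$ is due to Ailon and Mohri (2008).

**Proof** We drop the factor $1/|\mathbf y|$, allow either part to be empty, and argue by induction on the number of elements, for all concave $\Phi$ at once.

Given the pivot $p$, form a new tournament by directing every edge between the two sides from the first side to the second. Apply the induction hypothesis to the first side with $\Phi$. Apply it to the second side with $\Phi(c+\cdot)$, where $c$ is the number of irrelevant elements preceding that side. This shows that the expected error given $p$ is at most the error of the new tournament. It remains to show that the changes of error, summed over all pivots, are at most zero.

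Define $S_p=\{v\in\bar{\mathbf y}:v\to p\}$ for every element $p$. For a relevant $y\ne p$, the set $S_y$ becomes $S_y\cap S_p$ if $y\to p$, and $S_y\cup S_p$ if $p\to y$. The set of the pivot does not change.

*Relevant pivots.* For two relevant elements $y$ and $p$, add the change of the term of $y$ under pivot $p$ to the change of the term of $p$ under pivot $y$. By concavity, the sum is
$$\Phi(|S_y\cap S_p|)+\Phi(|S_y\cup S_p|)-\Phi(|S_y|)-\Phi(|S_p|)\le0 .$$

*Irrelevant pivots.* Fix $y\in\mathbf y$. A pivot $p\in\bar{\mathbf y}\setminus S_y$ removes the elements $v\in S_y$ with $p\to v$. A pivot $p\in S_y$ adds the elements $v\in\bar{\mathbf y}\setminus S_y$ with $v\to p$. The total number removed and the total number added both equal the number of edges from $\bar{\mathbf y}\setminus S_y$ to $S_y$. So $|S_y|$ is unchanged on average over irrelevant pivots, and Jensen's inequality concludes. □

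The theorem extends to *nested errors*. These are built from errors of the form (4), for any partitions of the list, by nonnegative combinations and by composition with non-decreasing concave functions that vanish at zero. Both operations preserve the conclusion of theorem 9, the second by Jensen's inequality. Both also preserve monotonicity and submodularity in the set of misordered pairs. We normalize nested errors to be at most one when all pairs are counted as misordered.

**Corollary 10** *Let $\mathcal F$ be a class of scoring functions whose pairwise classifiers $(x,x')\mapsto\mathrm{sign}(f(x)-f(x'))$ have VC dimension $d$. For any non-increasing OWA weights and any distribution of queries, a pairwise classifier learned from $m$ queries and followed by QuickSort has, with probability at least $1-\delta$, expected error at most*
$$\inf_{f\in\mathcal F}\mathbb E\,\mathrm{err}(f)+C\sqrt{\frac{d+\ln(1/\delta)}m}.$$
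*For nested errors, the same holds with the excess risk of theorem 3.*

**Proof** A query is an example whose points are pairs labeled with the desired order. Error (4) is an average of count functions, and a nested error is monotone and submodular. Apply theorem 5 or theorem 3, and then theorem 9. The pairwise classifier of $f$ breaks ties by index. Counting ties as mistakes, as Usunier et al. do, can only increase the right side. □

## 6. Lower bounds

**Convexity is not sufficient** A mean of maxima is submodular, so theorem 3 applies to it. A maximum of means is also convex and monotone, but it behaves differently.

**Proposition 11** *Let $k\ge2$ and $n=4k$, and aggregate the losses by $\max_{j\le2k}(t_{2j-1}+t_{2j})/2$. Let $\mathcal H$ be the thresholds on $\{1..k\}$, a class of VC dimension one. If $4^m\le k/2$, then every learner has expected excess risk at least $1/7$ for some distribution. In this distribution, an instance may occur with both labels in one example.*

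**Proof** For $\theta\in\{1..k\}$, let $h_\theta(x)=1$ exactly when $x\le\theta$. Consider the $k$ constraints $g(j)=g(j+1)$, with the convention $g(k+1)=-g(1)$. Every classifier violates at least one of them, and $h_\theta$ violates only constraint $\theta$.

Encode constraint $j$ by the two pairs of points $\{(j,1),(j+1,-1)\}$ and $\{(j,-1),(j+1,1)\}$, where $(k+1,s)$ stands for $(1,-s)$. The larger of the two mean losses is $1/2$ if the constraint holds, and $1$ otherwise.

Under $\mu_\theta$, an example consists of $k$ independent uniform constraints different from $\theta$. Thus $h_\theta$ has risk $1/2$, the smallest possible value. A classifier that violates some constraint $j\ne\theta$ has excess risk at least $(1-1/e)/2$.

Draw $\theta$ uniformly, and let $\hat\jmath$ be the first constraint violated by the learner's output. Relative to drawing all constraints uniformly from $\{1..k\}$, the sample has density at most $(1-1/k)^{-km}\le4^m$. Hence $\mathbb P(\hat\jmath=\theta)\le4^m/k\le1/2$. The expected excess risk is at least $(1-1/e)/4>1/7$. □

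**Scoring functions are not sufficient** Corollary 10 competes with scoring functions but does not return one. The next result shows that this is unavoidable in general. Ties count as mistakes.

**Proposition 12** *For each $k\ge2$, there is a class of scoring functions of pairwise VC dimension at most two with the following property. Consider any learner that returns a scoring function of the feature vector, whether or not it belongs to the class. If $4^m\le k/3200$, there is a distribution of lists with one relevant and $k^2$ irrelevant elements on which a member of the class has error zero, while the learner has expected error at least $\Phi(k)/20$.*

We have $\Phi(k)=1$ for the max. We have $\Phi(k)\ge1/2$ for the weights $\alpha_j\propto1/j$ that Usunier et al. (2009) suggest as a default.

**Proof** The feature vectors are the words of length $k$ over $\mathbb Z_k$. For $\theta\in\mathbb Z_k$, let $f_\theta$ rank them lexicographically, with the symbols ordered from best to worst as $\theta+1,\theta+2,\dots,\theta$. The values of $\theta$ that order a given pair in a given way form an arc of $\mathbb Z_k$. Three arcs create at most six patterns, so the pairwise VC dimension is at most two.

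Under $\mu_\theta$, the relevant word $y$ is uniform among the words that avoid the symbol $\theta$. For each $l\le k$, the list contains $k$ copies of an irrelevant word $v^l$. This word starts with $y_1,\dots,y_{l-1},y_l+1$ and continues with independent uniform symbols. Since $y_l\ne\theta$, the function $f_\theta$ ranks $y$ first.

Fix any scoring function $f$. Let $A(y)$ be the probability, given $y$, that $f(y)>f(v^l)$ for all $l$. Write $\mathbb E_0$ for the expectation when $y$ is uniform over all words, and let $q=(1-1/k)^k\in[1/4,1/e]$.

For each prefix of length less than $k$, and each symbol $c$, take a median of $f$ over the words that continue the prefix with $c$. Going around the cycle, there is a symbol $c$ whose median is at most that of $c+1$. Mark one such symbol for each prefix.

A uniform word uses a marked symbol with probability $1-q$. Given its symbols up to the first position $l$ where this happens, the remaining symbols of $y$ and $v^l$ are independent and uniform. So $f(y)\le f(v^l)$ with probability at least $1/4$. Therefore
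$$\mathbb E_0A\le1-(1-q)/4\le0.85 .$$

Let $E_\theta$ be the event that $y$ avoids $\theta$. The probability that $f$ ranks $y$ first under $\mu_\theta$ is $\mathbb E_0[A\,\mathrm I(E_\theta)]/q$. Let $\Theta_f$ be the set of $\theta$ for which this exceeds $0.9$. Suppose that it is nonempty, and let $Z$ be the average of $\mathrm I(E_\theta)/q$ over $\Theta_f$.

The events $E_\theta$ are pairwise negatively correlated, because $(1-2/k)^k\le q^2$. So $Z$ has mean one and variance at most $4/|\Theta_f|$. It follows that
$$0.9<\mathbb E_0[AZ]\le0.85+2|\Theta_f|^{-1/2},$$
and thus $|\Theta_f|\le1600$.

Finally, draw $\theta$ uniformly and let $f$ be the learner's output. The sample has density at most $4^m$ relative to the model with uniform $y$. Hence $\mathbb P(\theta\in\Theta_f)\le1600\cdot4^m/k\le1/2$. When $\theta\notin\Theta_f$, with probability at least $0.1$ there are at least $k$ irrelevant elements scored at least as high as $y$. □

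## 7. Related work

The closest results concern adversarially robust learning, which is the case of the max. Montasser et al. (2019) proved learnability independently of $n$, with a bound that can be exponential in $d$. Montasser (2026) obtained a linear dependence on $d$ through a leave-one-out analysis of bagging, with agnostic rate $O(\sqrt{d/m}\ln m)$. Hanneke and Shaeiri (2026) obtained the optimal VC rates, using bagging over random halves. Our use of bagging follows these works, and lemma 2 is related to the stability results of Soloff et al. (2024).

Coverage functions, which include the OWA weights $\alpha_j\propto1/j$, are mixtures of maxima and reduce to the max by sampling a component. This reduction already fails for the mean of the $k$ largest losses when $1<k<n$. Theorem 3 extends Montasser's agnostic rate to all monotone submodular losses, and theorem 5 gives the optimal rate for all convex OWA operators.

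Between the mean and the max, Raman et al. (2023) proved that empirical risk minimization learns $\Lambda$-Lipschitz functions of the mean with $\tilde O(\Lambda^2d/\varepsilon^2)$ examples. For an OWA operator, $\Lambda$ is of order $n\alpha_1$. Tewari and Chaudhuri (2015) studied the role of the list length for Lipschitz surrogate losses of norm-bounded linear scores. Yu and Blaschko (2015) built convex surrogates for submodular losses. In contrast with these last two works, our bounds concern the discrete loss itself, with no margin or norm assumption.

Several ingredients of the proofs come from other settings. Conditioning a distribution on a few of its values before rounding resembles correlation rounding (Barak et al., 2011). Lemma 6 uses the minimax route to sample compression of Moran and Yehudayoff (2016). The majority of three in lemma 8 is in the spirit of Schapire (1990), and covers that succeed for each fixed comparator appear in Hopkins et al. (2022). To our knowledge, the greedy probes, the potential argument of proposition 4, and theorem 9 for nonlinear $\Phi$ are new.

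## 8. Conclusion

For VC classes, bounded monotone submodular aggregation has the worst-case sample complexity of binary classification up to logarithmic factors, whatever the length of the list. For convex OWA operators the two agree up to constants, and the guarantee passes to rankings through QuickSort. It remains open whether the factor $\ln m$ in theorem 3 can be removed, and whether these bounds can be attained in polynomial time given an oracle for empirical risk minimization.

## References

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., & Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. *Proc. of FOCS*.

Ailon, N., & Mohri, M. (2008). An efficient reduction of ranking to classification. *Proc. of COLT*.

Anthony, M., & Bartlett, P. L. (1999). *Neural network learning: Theoretical foundations*. Cambridge University Press.

Attias, I., Kontorovich, A., & Mansour, Y. (2022). Improved generalization bounds for adversarially robust learning. *J. of Mach. Learn. Res.*, *23*.

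Barak, B., Raghavendra, P., & Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. *Proc. of FOCS*.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1989). Learnability and the Vapnik-Chervonenkis dimension. *J. of the ACM*, *36*.

Boucheron, S., Bousquet, O., & Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, *9*.

Dughmi, S., Kalayci, Y., & York, G. (2025). Is transductive learning equivalent to PAC learning? *Proc. of ALT*.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial structures and their applications*. Gordon and Breach.

Hanneke, S., & Shaeiri, A. (2026). Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.

Haussler, D., Littlestone, N., & Warmuth, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, *115*.

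Hopkins, M., Kane, D. M., Lovett, S., & Mahajan, G. (2022). Realizable learning is all you need. *Proc. of COLT*.

Lovász, L. (1983). Submodular functions and convexity. In *Mathematical programming: The state of the art*. Springer.

Montasser, O. (2026). Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.

Montasser, O., Hanneke, S., & Srebro, N. (2019). VC classes are adversarially robustly learnable, but only improperly. *Proc. of COLT*.

Moran, S., & Yehudayoff, A. (2016). Sample compression schemes for VC classes. *J. of the ACM*, *63*.

Raman, V., Subedi, U., & Tewari, A. (2023). On proper learnability between average- and worst-case robustness. *Proc. of NeurIPS*.

Sabato, S., & Tishby, N. (2012). Multi-instance learning with any hypothesis class. *J. of Mach. Learn. Res.*, *13*.

Schapire, R. E. (1990). The strength of weak learnability. *Machine Learning*, *5*.

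Soloff, J. A., Barber, R. F., & Willett, R. (2024). Bagging provides assumption-free stability. *J. of Mach. Learn. Res.*, *25*.

Tewari, A., & Chaudhuri, S. (2015). Generalization error bounds for learning to rank: Does the length of document lists matter? *Proc. of ICML*.

Usunier, N., Buffoni, D., & Gallinari, P. (2009). Ranking with ordered weighted pairwise classification. *Proc. of ICML*.

Yu, J., & Blaschko, M. (2015). Learning submodular losses with the Lovász hinge. *Proc. of ICML*.
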